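# Random Matrix Statistics in Correlation Fronts of Dilute Interacting Fermions and Bosons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the correlation front of a closed one-dimensional lattice gas with nearest-neighbor hopping and an arbitrary finite-range pair potential, started from a randomly diluted alternating state. Neither integrability nor weak coupling is assumed. We prove that, at long times and to leading order in the density, every moment of the cumulative correlation operator takes the Gaussian orthogonal and symplectic form known for free fermions. Interacting bosons obey the same law up to an explicit sign, although free bosons do not. We then follow the low-density limit for any fixed number of mean free times, with detectors that resolve a small fraction of the front width. Collisions multiply each moment by an explicit factor. For fermions, the result is the orthogonal Tracy–Widom determinant averaged over a compound Poisson phase.

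*Introduction.—* After a quench, correlations spread inside a light cone [1], whose edge can carry universal statistics. For free fermions released from a domain wall, Eisler and Rácz identified the density front with the spectral edge of the Gaussian Unitary Ensemble (GUE) [2]. Fujimoto and Sasamoto found the orthogonal and symplectic ensembles (GOE and GSE) at the *correlation* front of free fermions started from the alternating state [3]. Their derivation rests on the Wick theorem, and they left the effect of interactions open.

Exact results with interactions concern density fronts of integrable chains. In the XXZ chain, the domain wall loses its GUE front [4,5]. The GUE law does hold in the folded XXZ model [6], and Krajnik recently derived a thinned version for a randomly filled half-line in the XXZ chain [7]. For correlation fronts, an Airy profile was obtained in the Bose–Hubbard chain by an approximate mapping to free fermions [8]. General comparisons of interacting and free dynamics apply while the interaction has little effect [9]. We know of no earlier derivation of random matrix statistics at the correlation front of a closed interacting chain.

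In this Letter, we answer the question of Ref. [3] in the low-density limit, for every finite-range pair potential and both particle statistics. Interactions among the particles inside the front preserve the GOE and GSE law for fermions and create it for bosons. Collisions with the rest of the gas only add a random phase. Table I compares these results with the earlier ones.

| System | Initial state | Front | Statistics |
|---|---|---|---|
| Free fermions [2] | domain wall | density | GUE |
| XXZ chain [7] | random half-line | density | thinned GUE |
| Free fermions [3] | alternating | correlation | GOE, GSE |
| Interacting fermions or bosons (Theorem 1) | dilute alternating | correlation | GOE, GSE |
| The same, at the mean free time (Theorem 2) | dilute alternating | coarse-grained correlation | GOE, GSE with a random phase |

*Table I. Previous results and ours.*

*Setup.—* Let $\hat a_m$, $m\in\mathbb Z$, annihilate spinless fermions or bosons, and let
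$$
\hat H=-\sum_m(\hat a^\dagger_{m+1}\hat a_m+\hat a^\dagger_m\hat a_{m+1})+\frac12\sum_{m,m'}V(m-m')\,\hat a^\dagger_m\hat a^\dagger_{m'}\hat a_{m'}\hat a_m. \tag{1}
$$
The potential $V$ is real, even and finitely supported, and it stays fixed in all limits. For fermions we set $V(0)=0$. For bosons we assume $V\not\equiv0$. The XXZ and Bose–Hubbard chains are special cases.

Initially, each even site of $[-L,L]$ independently holds one particle with probability $\nu$, and all other sites are empty. We write $\langle\bullet\rangle_t$ for the expectation at time $t$. The alternating state is the case $\nu=1$, $L=\infty$.

The observable of Ref. [3] is the cumulative correlation operator
$$
\hat F=\sum_{m\ge l}\hat a^\dagger_m\hat a_{-m},\qquad l=\lfloor 2t+sw\rfloor,\qquad w=\tfrac12(2t)^{1/3}. \tag{2}
$$
Here $w$ is the front width and $s\in\mathbb R$ is fixed. For free fermions, dilution simply multiplies $\langle\hat F^n\rangle_t$ by $\nu^n$. Define
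$$
B(x,y)=\tfrac12{\rm Ai}\Big(\frac{x+y}2\Big),\qquad \mu_n(s)=2^{-n}\int_{(s,\infty)^n}\det[B(x_i,x_j)]\,d^nx. \tag{3}
$$
The determinant $\det(1-B)_{L^2(s,\infty)}$ is the GOE Tracy–Widom distribution [10]. The $\mu_n$ are the free-fermion moments, which Ref. [3] expresses through the soft-edge correlation functions of GOE and GSE. For example,
$$
\mu_1=\frac12\int_s^\infty(R_1^{\rm GOE}-2R_1^{\rm GSE}),\qquad \mu_{2n}=\frac{(-1)^n(2n)!}{4^nn!}\int_{(s,\infty)^n}R_n^{\rm GSE}.
$$
Finally, put $\epsilon_n=1$ for fermions and $\epsilon_n=(-1)^{n(n-1)/2}$ for bosons.

*Universality of the GOE Tracy–Widom distribution.—* We begin with the leading order in the density.

**Theorem 1.** *Let $t\to\infty$ with $L=L(t)$ finite and $L/w\to\infty$. If $n$ is fixed and $\nu L^{n+1}\to0$, then*
$$
\nu^{-n}\langle\hat F^n\rangle_t\longrightarrow\epsilon_n\,\mu_n(s). \tag{4}
$$
*For fermions and every $\lambda\in\mathbb C$,*
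$$
\lim_{t\to\infty}\lim_{\nu\to0}\langle e^{\lambda\hat F/\nu}\rangle_t=\det\Big(1+\frac\lambda2B\Big)_{L^2(s,\infty)}. \tag{5}
$$
*At $\lambda=-2$, this is the GOE Tracy–Widom distribution.*

Low density does not make this problem free. The $n$ particles that contribute to Eq. (4) stay within a distance of order $t^{1/3}$ of each other for the whole time $t$. The first-order bound on the effect of $V$ therefore diverges. Moreover, for each initial configuration the front is a small part of the wave function, so a norm approximation of that wave function is insufficient.

The proof, in Secs. III–V of the Supplemental Material (SM), has two parts. First, particles moving together at the maximal velocity act as hard rods, whatever the sign of $V$. This gives a dynamical form of Girardeau's fermionization [11], related to the edge heuristics of Ref. [5]. Second, an exponential weight makes the propagator trace class, with a bound independent of $V$. This controls the sum over all initial configurations.

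*Effect of collisions on the moments.—* When $t$ is of order $1/\nu$, the front overtakes other particles. Let $v(k)=2\sin k$, and let $\varsigma=-1$ for fermions and $+1$ for bosons. For $v(k)>v(k')$, define $S(k,k')$ by the two-particle eigenfunction whose form for large $m'-m$ is
$$
e^{ikm+ik'm'}+\varsigma\,S(k,k')\,e^{ik'm+ikm'}. \tag{6}
$$
Write $S(\pi/2,k)=e^{i\theta(k)}$ and
$$
\Gamma_n=\int_{-\pi}^{\pi}\frac{dk}{2\pi}\,[2-v(k)]\,[1-\cos n\theta(k)]. \tag{7}
$$

In this regime we use detectors of finite resolution. For an integer $D$, let $\mathcal I_1,\dots,\mathcal I_{D^2}$ be consecutive blocks of $b=\lfloor w/D\rfloor$ sites starting at $l$, and set
$$
\hat F_D=\sum_{j=1}^{D^2}\frac1b\sum_{m,m'\in\mathcal I_j}i^{m-m'}\,\hat a^\dagger_m\hat a_{-m'}. \tag{8}
$$
Infinitely many one-site blocks would give back $\hat F$.

**Theorem 2.** *Let $L=\lfloor Kt\rfloor$ with fixed $K\ge4$, and let $t\to\infty$ with $\nu t\to\tau\in[0,\infty)$. Then, for every $n$,*
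$$
\lim_{D\to\infty}\lim_{t\to\infty}\nu^{-n}\langle\hat F_D^n\rangle_t=e^{-\tau\Gamma_n}\,\epsilon_n\,\mu_n(s). \tag{9}
$$
*For fermions and every $\lambda\in\mathbb C$,*
$$
\lim_{D\to\infty}\lim_{t\to\infty}\langle e^{\lambda\hat F_D/\nu}\rangle_t=\mathbb E\det\Big(1+\frac\lambda2e^{i\Theta}B\Big)_{L^2(s,\infty)}. \tag{10}
$$
*Here $\Theta$ is the sum of a Poisson number, with mean $2\tau$, of independent terms $\pm\theta(k)$. The signs are fair, and $k$ has density $(1-\sin k)/2\pi$. For fermions and $\tau>0$, both formulas also hold with $L=\infty$.*

Thus collisions change the height of each moment but leave its dependence on $s$ intact. An overtaken particle meets the $n$ front particles one at a time and gives each the same phase. Averaging phases over Poisson collisions is familiar from pressure broadening and from semiclassical theories of spin chains [12]. Sections VI and VII of the SM derive it here from the Schrödinger equation.

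*Discussion.—* We comment on (i) the damping rates, (ii) bosons, (iii) density fronts, and (iv) the limits of the results.

(i) Every potential $V\not\equiv0$ has $0<\Gamma_n\le4$ for all $n\ge1$ (SM, Sec. II). The undamped law therefore holds precisely at $\tau=0$. Since $\Gamma_n$ is not linear in $n$, no rescaling of $\lambda$ removes the damping. For the XXZ chain, where only $V(\pm1)=V_1$ is nonzero,
$$
\Gamma_n=2-{\rm Re}\left[\frac2{(1+iV_1)^n}+\frac{nV_1^2}{(1+iV_1)^{n+1}}\right]. \tag{11}
$$

(ii) For free bosons, the determinant in Eq. (3) is replaced by a permanent. Any nonzero potential restores the determinant, up to the sign $\epsilon_n$. This bears on the experimental question in Ref. [3], because the available measurement cited there concerns bosons [13].

(iii) Suppose instead that each site of $[-L,0]$ is occupied with probability $\nu$, and let $\hat N=\sum_{m\ge l}\hat a_m^\dagger\hat a_m$. In the limit of Eq. (4), the same proof gives
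$$
\nu^{-n}\langle\hat N(\hat N-1)\cdots(\hat N-n+1)\rangle_t\to\int_{(4^{-1/3}s,\infty)^n}\det[K_{\rm Ai}(x_i,x_j)]\,d^nx, \tag{12}
$$
where $K_{\rm Ai}(x,y)=\int_0^\infty{\rm Ai}(x+z){\rm Ai}(y+z)\,dz$. These are GUE correlation functions. At leading order in $\nu$, they agree with the XXZ thinning factor $\nu(1-\nu)$ of Ref. [7].

(iv) Both theorems take $\nu\to0$. They do not decide the long-time behavior at fixed density, including $\nu=1$. Theorem 2 also takes the resolution limit last, and we have not proved it for the site-resolved operator $\hat F$.

*Conclusions and prospects.—* At low density, the GOE and GSE statistics of the correlation front require neither the Wick theorem nor integrability. They hold for every interacting chain of the form (1). On the scale of the mean free time, the coarse-grained front depends on the potential only through the two-body phase $\theta$.

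Removing the coarse graining would require finer control of rare collisions of three or more particles. At much longer times, collisions should also displace the front at random, and it would be interesting to find the law that results.

---

# Supplemental Material

Section I fixes notation, and Sec. II treats two particles. Sections III–V prove Theorem 1 and Eq. (12). Sections VI and VII prove Theorem 2.

## I. Notation

Let $\mathcal H_n\subset\ell^2(\mathbb Z^n)$ and $\mathfrak h_n\subset L^2(\mathbb R^n)$ be the antisymmetric subspaces for fermions and the symmetric ones for bosons. Let $\mathcal S$ be the projection onto $\mathcal H_n$. The Hamiltonian acts as
$$
H=-\sum_j(T_j+T_j^{-1})+\mathcal V,\qquad T_j\psi(m)=\psi(m+e_j),\qquad \mathcal V=\sum_{i<j}V(m_i-m_j).
$$
It commutes with the reflection $\mathsf r\psi(m)=\psi(-m)$, and we use $\mathsf r$ also on $\mathbb R^n$. We write $|x|_*=\sqrt{1+x^2}$ and note that $t=4w^3$. Constants $C$ never depend on $t$.

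If $[-L,L]$ contains $\Lambda$ even sites, the initial state is
$$
\hat\rho=\bigoplus_{N\le\Lambda}\nu^N(1-\nu)^{\Lambda-N}P_N,
$$
where $P_N$ projects onto configurations of $N$ distinct even sites of $[-L,L]$.

For $c\in\mathbb R$, define $I_c:\mathfrak h_n\to\mathcal H_n$ by
$$
(I_cf)(m)=i^{\Sigma m}\,w^{n/2}\int_{Q_m}f,\qquad \Sigma m=m_1+\dots+m_n,
$$
where $Q_m$ is the cube of side $1/w$ with center $((m_j-c)/w)_j$. Then $I_c^*$ is an isometry, and $I_c^*I_c\to1$ strongly. If $L/w\to\infty$, Riemann sums over distinct even sites give
$$
I_0^*\,\mathsf rP_n\,I_0\to2^{-n}\mathsf r\quad\text{weakly}. \tag{S-1}
$$

Let $U_\sigma$ be the Fourier multiplier $e^{4i\sigma\xi^3/3}$ on $L^2(\mathbb R)$. Then $U_1$ is convolution with $\alpha(x)=4^{-1/3}{\rm Ai}(4^{-1/3}x)$, and $U_1\mathsf rU_1^*=U_2\mathsf r$ has kernel
$$
B(x,y)=\int\alpha(x-z)\,\alpha(y+z)\,dz. \tag{S-2}
$$
For each $p\ge0$, we have $|\alpha(x)|\le C_pe^{-px}$ on $\mathbb R$. Taking $p=1$ and $p=3$ bounds the integrand by $Ce^{-x-y-2|z|}$ for $x,y\ge s$. Inserting $e^{-z}e^{z}$ writes $B$ as a product of two Hilbert–Schmidt operators, so $B$ is trace class on $L^2(s,\infty)$.

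Put $G=1$ for fermions and $G=\prod_{i<j}{\rm sgn}(x_j-x_i)$ for bosons, and define $\mathcal U_\sigma=G\,U_\sigma^{\otimes n}G$ on $\mathfrak h_n$. Since $G\mathsf rG=\epsilon_n\mathsf r$,
$$
\mathcal U_1\mathsf r\,\mathcal U_1^*=\epsilon_n\,GB^{\otimes n}G. \tag{S-3}
$$
Finally, $R$ is the largest $r\ge0$ with $V(r)\ne0$. For free fermions we put $R=0$.

## II. Two-particle scattering

Let $p=(k'-k)/2$ and $\kappa=(k+k')/2$. The condition $v(k)\ne v(k')$ means $\cos\kappa\,\sin p\ne0$. The function $e^{i\kappa(m+m')}\chi(m'-m)$ has energy $-2\cos k-2\cos k'$ exactly when
$$
\chi(r+1)+\chi(r-1)=\beta_r\chi(r),\qquad \beta_r=2\cos p+\frac{V(r)}{2\cos\kappa}.
$$
The condition $\chi(-r)=\varsigma\chi(r)$ fixes the solution up to a scalar, and the solution can be taken real. For $r\ge R$ it is therefore proportional to $e^{ipr}+\varsigma Se^{-ipr}$ with $|S|=1$. This justifies Eq. (6). The function $S$ is continuous where $v(k)\neq v(k')$.

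Now let $V\not\equiv0$, $k=\pi/2$ and $p\to0$, so that $\cos\kappa=-\sin p$. The ratios $\varrho_r=\chi(r)/\chi(r+1)$ obey $\varrho_r=1/(\beta_r-\varrho_{r-1})$. They start from $\varrho_0=0$ for fermions and $\varrho_0=2/\beta_0$ for bosons. By induction, each has a limit in $[0,1]$, and $\varrho_R$ tends to zero without vanishing. Hence
$$
S=-\varsigma\,e^{2ipR}\,\frac{1-\varrho_Re^{ip}}{1-\varrho_Re^{-ip}}=-\varsigma\exp\big(2ip\,[R-\varrho_R(1+o(1))]\big)
$$
is not constant for small $p>0$. This proves $\Gamma_n>0$. The bound $\Gamma_n\le4$ is immediate from Eq. (7).

For the XXZ chain, put $z=e^{2ip}$. The recursion gives
$$
S=\frac{(V_1+i)z-i}{iz+V_1-i},\qquad 2-v(k')=2-z-z^{-1}.
$$
For $V_1\neq0$, the only pole of $S$ lies outside the unit disk. Cauchy's formula gives $\Gamma_n=2-{\rm Re}[2S^n-\partial_zS^n]_{z=0}$, which is Eq. (11).

## III. Particles moving together at the maximal velocity

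For $0\le u\le t$, define the envelope $\mathcal E_u(m)=w^{-n/2}\prod_j|(m_j-c-2u)/w|_*^{-10}$.

**Lemma 1.** *Let $\phi$ be antisymmetric on $\mathbb R^n$, with Fourier transform in $C_c^\infty$. There are $\psi_u\in\mathcal H_n$ such that, uniformly in $c$ and $u\in[0,t]$:*

*(a) $\|i^{\Sigma m}\psi_u-I_{c+2u}\,\mathcal U_{u/t}G\phi\|\to0$.*

*(b) $\|(i\partial_u-H)\,i^{\Sigma m}\psi_u\|\le Cw^{-7/2}$.*

*(c) $\psi_u=O(\mathcal E_u)$. Its time derivative and nearest-neighbor differences are $O(w^{-1}\mathcal E_u)$. So is $\psi_u$ itself wherever two particles are at bounded distance.*

*Consequently, for every $f\in\mathfrak h_n$, with the same uniformity,*
$$
\|e^{-iHu}I_cf-I_{c+2u}\,\mathcal U_{u/t}f\|\to0. \tag{S-4}
$$

*Proof.* After removing the factor $i^{\Sigma m}$, the Schrödinger equation becomes
$$
(\partial_u+\nabla+i\mathcal V)\psi=0,\qquad \nabla=\sum_j(T_j-T_j^{-1}).
$$
Define
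$$
\hat\phi_u(\xi)=\hat\phi(\xi)\,e^{2iu\sum_j[\xi_j/w-\sin(\xi_j/w)]},\qquad f_u(m)=w^{-n/2}\phi_u\big((m-c-2u)/w\big).
$$
Then $f_u$ is antisymmetric and solves $(\partial_u+\nabla)f_u=0$ for all real $m$. The $\phi_u$ are bounded in Schwartz space, and $\phi_u-U_{u/t}^{\otimes n}\phi\to0$ there. Each derivative of $f_u$, in $m$ or $u$, gains a factor $w^{-1}$. For free fermions, take $\psi_u=f_u$.

Otherwise, work in the chamber $m_1\le\dots\le m_n$, with gaps $m_{j+1}-m_j$, and extend all functions by (anti)symmetry. Use the hard-rod coordinates familiar from constrained chains (cf. [6]):
$$
\tilde f(m)=f_u(m_1-R,\,m_2-2R,\,\dots,\,m_n-nR).
$$
This function vanishes whenever a gap equals $R$. Let $\psi^0=\tilde f$ where all gaps exceed $R$, and $\psi^0=0$ elsewhere.

The function $\psi^0$ solves the equation except on the sets $\mathcal Z_j$, where the $j$th gap equals $R$ and all others exceed $R$. On $\mathcal Z_j$ we have $\mathcal V=V(R)$, and the residual is $\gamma b_j$ with
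$$
b_j(m)=\tilde f(m+e_{j+1})-\tilde f(m-e_j).
$$
Here $\gamma=1$ if $R\ge1$, and $\gamma=2$ for bosons with $R=0$. On the hyperplane $m_{j+1}-m_j=R$, both $\tilde f$ and $(\partial_j+\partial_{j+1})\tilde f$ vanish. Hence $b_j=O(w^{-2}\mathcal E_u)$ there, and its time and tangential derivatives are $O(w^{-3}\mathcal E_u)$.

Put $\psi^1=i\gamma b_j/V(R)$ on each $\mathcal Z_j$, and $\psi^1=0$ elsewhere. Then $i\mathcal V\psi^1$ cancels the residual of $\psi^0$. The residual of $\psi_u=\psi^0+\psi^1$ is therefore $(\partial_u+\nabla)\psi^1$. We claim that it is $O(w^{-3}\mathcal E_u)$. This is clear for $\partial_u\psi^1$. For $\nabla\psi^1$ there are two cases.

*Only the $j$th gap is at most $R+2$.* Write
$$
\nabla=\sum_{i\ne j,j+1}(T_i-T_i^{-1})+(T_{j+1}-T_j^{-1})+(T_j-T_{j+1}^{-1}).
$$
Each bracket compares two points with the same value of $m_{j+1}-m_j$. It thus gives either zero or a tangential difference of $b_j$.

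*At least two gaps are at most $R+2$.* Every $b_j$ that occurs is evaluated where another gap, the $k$th, is bounded. If $|k-j|\ge2$, then $b_j$ vanishes when that gap equals $R$, which gains a factor $w^{-1}$. If $|k-j|=1$, three particles are at bounded distance. Then $\tilde f=O(w^{-3}\mathcal E_u)$, because a smooth antisymmetric function vanishes to third order on a triple diagonal.

This proves the claim. The residual is supported where some gap is bounded, and $\mathcal E_u$ has norm $O(w^{-1/2})$ on that set. This gives (b).

In the chamber, $\psi_u-f_u=O(w^{-1}\mathcal E_u)$ and $\partial_u\psi_u=O(w^{-1}\mathcal E_u)$. These bounds give (a) and (c). Duhamel's formula and $tw^{-7/2}\to0$ then give Eq. (S-4) for $f=G\phi$. Such $f$ are dense in $\mathfrak h_n$. ∎

## IV. A trace-norm bound independent of the interaction

We combine two known ideas. An exponential weight makes Airy evolution dissipative [14] and commutes with density interactions, as in Ref. [15]. Volume contraction then controls singular values [16]. Define
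$$
\varphi(x,\sigma)=3x-(1+\sigma)|x|_*,\qquad h_u(m)=\varphi\Big(\frac{m-2u}w,\frac ut\Big),\qquad E_u=e^{\sum_jh_u(m_j)},
$$
and let $W_u=E_te^{-iH(t-u)}E_u^{-1}$.

**Lemma 2.** *There is an absolute constant $C$ such that, for $w\ge1$, we have $\|W_u\|\le C^n$ and $\|W_0\|_1\le C^n$. For fermions, $\|W_0\|_1\le C^n/n!$.*

*Proof.* We compute with finitely supported initial data. Their evolutions decay faster than any exponential, so all the steps below are legitimate.

For one particle, let $H_0$ be the hopping operator and $d_m=h_u(m+1)-h_u(m)$. Then
$$
{\rm Re}\langle\psi,-ie^{h_u}H_0e^{-h_u}\psi\rangle=\sum_m\sinh d_m\,\big(|\psi(m)|^2+|\psi(m+1)|^2-|\psi(m+1)-i\psi(m)|^2\big). \tag{S-5}
$$
Since $1\le\partial_x\varphi\le5$, we have $t\sinh d_m\ge w^2$. Taylor expansion gives
$$
\sinh d_m+\sinh d_{m-1}+\partial_uh_u(m)\le t^{-1}\big(C-|(m-2u)/w|_*\big).
$$
Define the one-particle operator $q_u\ge1$ by
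$$
\langle\psi,q_u\psi\rangle=w^2\sum_m|\psi(m+1)-i\psi(m)|^2+\sum_m|(m-2u)/w|_*\,|\psi(m)|^2,
$$
and let $\mathcal Q_u$ be its sum over the $n$ particles. The interaction is real and commutes with $E_u$, so it drops out of the real part. Every $\Psi_u=E_ue^{-iHu}\Psi$ therefore satisfies
$$
\frac t2\,\frac d{du}\|\Psi_u\|^2\le Cn\|\Psi_u\|^2-\langle\Psi_u,\mathcal Q_u\Psi_u\rangle. \tag{S-6}
$$
The same holds from any starting time, which proves $\|W_u\|\le e^{Cn}$.

We next bound the eigenvalues of $q_u$. Given $\lambda\ge1$, cover the sites $|m-2u|\le\lambda w$ by at most $2\lambda^{3/2}+2$ disjoint blocks of $\lceil w\lambda^{-1/2}\rceil$ sites. Suppose that $i^{-m}\psi(m)$ has zero mean on each block. Then $\langle\psi,q_u\psi\rangle\ge\lambda\|\psi\|^2$, by the discrete Poincaré inequality inside the blocks and the potential outside. By min–max, the $j$th eigenvalue of $q_u$ is at least $c_0j^{2/3}$, with an absolute $c_0>0$.

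List the numbers $c_0(j_1^{2/3}+\dots+j_n^{2/3})$ as $\lambda_1\le\lambda_2\le\cdots$. Here $j_1<\dots<j_n$ for fermions and $j_1\le\dots\le j_n$ for bosons. They bound the eigenvalues of $\mathcal Q_u$ from below.

Consider the volume spanned by $k$ independent solutions $\Psi_u$. Its logarithmic derivative is the real part of the trace of the generator compressed to their span. By Eq. (S-6) and min–max, it is at most $t^{-1}\sum_{a\le k}(Cn-\lambda_a)$. The singular values of $W_0$ thus satisfy
$$
\prod_{a\le k}s_a(W_0)\le\prod_{a\le k}e^{Cn-\lambda_a}\qquad\text{for all }k.
$$
For decreasing nonnegative sequences, domination of all partial products implies domination of the sums [17]. Hence $\|W_0\|_1\le e^{Cn}(\sum_je^{-c_0j^{2/3}})^n$, with an extra factor $1/n!$ for fermions. ∎

## V. Proof of Theorem 1

Fix $M>|s|$. Let $\chi$ be the indicator of $[-M,M]^n$, and let $\chi_c$ be the indicator of $\{\max_j|m_j-c|\le Mw\}$.

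**Lemma 3.** *The operators $\mathcal T_t=I_{2t}^*\chi_{2t}e^{-iHt}\chi_0I_0$ converge to $\mathcal T=\chi\,\mathcal U_1\chi$ in Hilbert–Schmidt norm.*

*Proof.* By Eq. (S-4) and unitarity, $\mathcal T_t\to\mathcal T$ and $\mathcal T_t^*\to\mathcal T^*$ strongly. Lemma 2 gives $\|\mathcal T_t\|_1\le C_M$, and hence $\|\mathcal T\|_1\le C_M$. Since $\|X\|_2^2\le\|X\|\,\|X\|_1$, it suffices to prove convergence in operator norm.

Take any unit vectors $y_t$ along a sequence $t\to\infty$, and put $\Psi_u=E_ue^{-iHu}\chi_0I_0y_t$. Integrating Eq. (S-6), we find a time $u=u(t)\in[0,t]$ with $\langle\Psi_u,\mathcal Q_u\Psi_u\rangle\le C_M$. This bounds the discrete gradient and the first absolute moment of $I_{2u}^*\Psi_u$. By the Kolmogorov–Riesz criterion, along a subsequence, $I_{2u}^*\Psi_u\to\eta$ in $L^2$ and $u/t\to\sigma$. Now
$$
\mathcal T_ty_t=I_{2t}^*\chi_{2t}E_t^{-1}W_u\Psi_u,
$$
and the operator acting on $\Psi_u$ is uniformly bounded. Replace $\Psi_u$ by $I_{2u}\eta'$, with $\eta'$ compactly supported and arbitrarily close to $\eta$. The right side then converges by Eq. (S-4). Hence $\mathcal T_ty_t$ converges along the subsequence.

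Since $\mathcal T$ is compact, $(\mathcal T_t-\mathcal T)y_t$ converges in norm along a further subsequence. It tends weakly to zero, because the adjoints converge strongly. Its limit is therefore zero. The vectors $y_t$ were arbitrary, so $\|\mathcal T_t-\mathcal T\|\to0$. ∎

We now prove Theorem 1. On $\mathcal H_N$ we have $\|\hat F\|\le N$, and $\hat F^n=0$ if $N<n$. On $\mathcal H_n$ we have $\hat F^n=n!\,\Pi\,\mathsf r$, where $\Pi$ is the indicator of $\{\min_jm_j\ge l\}$. For $\nu L\le1$, it follows that
$$
\nu^{-n}\langle\hat F^n\rangle_t=n!\,(1-\nu)^{\Lambda-n}c_n+O(\nu L^{n+1}),\qquad c_n={\rm tr}\,[\Pi\,e^{-iHt}\,\mathsf rP_n\,e^{iHt}]. \tag{S-7}
$$
The linear parts of the weight cancel under reflection. Therefore
$$
c_n={\rm tr}\,[Y_1W_0Y_0W_0^*],\qquad Y_1=\Pi E_t^{-2},\qquad Y_0=E_0\mathsf rP_nE_0=\mathsf rP_n\,e^{-2\sum_j|m_j/w|_*}.
$$
We have $\|Y_0\|\le1$. Also $\|Y_1\|\le C^n$, because $\varphi(x,1)\ge x-C$ for $x\ge s-1$. For fermions, Lemma 2 thus gives
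$$
|c_n|\le C^n/n!, \tag{S-8}
$$
with $C$ depending only on $s$.

For fixed $n$, replacing $Y_0$ and $Y_1$ by $\chi_0Y_0$ and $\chi_{2t}Y_1$ changes them by $O(e^{-2M})$ in norm. By Lemma 2, it changes $c_n$ by $O(e^{-2M})$, uniformly in $t$. Lemma 3 and Eq. (S-1) show that the truncated trace converges to
$$
2^{-n}\,{\rm tr}\,[1_{(s,\infty)^n}\mathcal T\,\mathsf r\,\mathcal T^*]=\frac{\epsilon_n}{2^nn!}\int_{(s,M)^n}\det[B_M(x_i,x_j)]\,d^nx.
$$
Here $B_M$ is the integral (S-2) restricted to $|z|\le M$. Dominated convergence as $M\to\infty$ gives $c_n\to\epsilon_n\mu_n/n!$, which proves Eq. (4).

At fixed $t$ and $L$, the expectation $\langle e^{\lambda\hat F/\nu}\rangle_t$ is a finite sum, and it tends to $\sum_nc_n\lambda^n$ as $\nu\to0$. The bound (S-8) allows the limit $t\to\infty$ term by term. This proves Eq. (5). ∎

For Eq. (12), replace $\mathsf rP_n$ by the projection onto configurations of distinct sites in $[-L,0]$. The bounds on $Y_0$ persist, since $\varphi(x,0)\le-|x|_*$ for $x\le0$. The weak limit in Eq. (S-1) becomes $1_{(-\infty,0)^n}$. The resulting kernel is $\int_0^\infty\alpha(x+z)\alpha(y+z)\,dz$, which is the rescaled $K_{\rm Ai}$.

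For free bosons, Eq. (S-4) holds with $G=1$, and the same argument gives permanents.

## VI. Passage of the front through other particles

For $\Phi\in\mathcal H_n$, define the creation operator
$$
\hat A^\dagger(\Phi)\Psi=\binom{N+n}{n}^{1/2}\mathcal S(\Phi\otimes\Psi),\qquad\Psi\in\mathcal H_N.
$$
Fix an even function $g$ with $\|g\|_{L^2}=1$ and $\hat g\in C_c^\infty$. Introduce the wave packets
$$
g_{\zeta,k}(m)=t^{-1/4}e^{ikm}\,g\Big(\frac{m-t\zeta}{\sqrt t}\Big),\qquad Z=\prod_{j=1}^N\hat a^\dagger(g_{\zeta_j,k_j})\,|0\rangle,
$$
where $\hat a^\dagger(\psi)=\sum_m\psi(m)\hat a_m^\dagger$.

Consider the lines $\sigma\mapsto\zeta_j+\sigma v(k_j)$ together with the front line $\sigma\mapsto2\sigma$. Call the data *generic* if the slopes are distinct, and the crossing times are distinct and differ from $0$ and $1$. Almost all data are generic.

**Lemma 4.** *For fixed generic data and $f\in\mathfrak h_n$,*
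$$
e^{iHt}\hat A^\dagger(I_{2t}f)\,e^{-iHt}Z=\bar\omega^{\,n}\,\hat A^\dagger(I_0\,\mathcal U_1^*f)Z+o(1)
$$
*in norm. Here $\omega$ is the product of $e^{i\theta(k_j)}$ over all $j$ with $0<\zeta_j<2-v(k_j)$.*

*Proof.* For $v(k)>v(k')$, define $J_{k,k'}(r)=1$ for $r>R$ and $J_{k,k'}(r)=S(k,k')$ for $r<0$. Put
$$
\vartheta(m,m')=e^{ikm+ik'm'}J_{k,k'}(m'-m).
$$
Choose the remaining values of $J_{k,k'}$ so that $\vartheta(m,m')+\varsigma\vartheta(m',m)$ is the eigenfunction of Sec. II. Then
$$
\mathcal S\,(H+2\cos k+2\cos k')\,\vartheta=0. \tag{S-9}
$$

By density, we may assume $\mathcal U_1^*f=G\phi$ as in Lemma 1, with $c=0$. Divide the $n+N$ coordinates into groups: one front group of $n$ particles, each assigned momentum $\pi/2$, and $N$ single particles. Define
$$
\Xi_u=i^{\Sigma m}\psi_u\ \otimes\ \bigotimes_{j=1}^Ne^{-iH_0u}g_{\zeta_j,k_j}\ \cdot\ \prod J_{k_a,k_b}(m_b-m_a).
$$
The last product runs over pairs of particles in different groups, with $a$ the faster one.

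Write $\Xi_u=Y_u\Phi_u$, where $\Phi_u$ is the product of all $J$ factors and all plane waves $e^{ik_am_a+2iu\cos k_a}$. Each freely evolved packet has width $\sqrt t$, with a profile bounded in Schwartz space. By Lemma 1(c), $Y_u=O(\mathcal E)$, and its time derivative and differences are $O(w^{-1}\mathcal E)$. Here $\mathcal E$ is $\mathcal E_u$ times the analogous envelopes of the packets.

Call two particles *close* if their distance is at most $R+1$. We estimate $\mathcal S(i\partial_u-H)\Xi_u$ by splitting configurations into four classes.

1. *No particles of different groups are close.* The $J$ factors are locally constant. By Lemma 1(b), the residual has norm $O(w^{-7/2})$.

2. *Exactly one pair $(a,b)$ is close, and it joins different groups.* This set is invariant under the exchange of $m_a$ and $m_b$, and so are the other $J$ factors on it. The residual equals $\bar Y_u(i\partial_u-H)\Phi_u+O(w^{-1}\mathcal E)$, where $\bar Y_u$ is the average of $Y_u$ under that exchange. By Eq. (S-9), $\mathcal S$ annihilates the first term.

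3. *Several pairs are close, and exactly one pair of distinct groups is in contact.* Then two front particles lie within distance $2R+2$. By Lemma 1(c), the residual is $O(w^{-1}\mathcal E)$.

4. *At least two pairs of distinct groups are in contact.* By genericity, at every time at least one of these pairs has centers a distance of order $t$ apart. The residual has norm $O(t^{-4})$.

On the set where two groups with centers a distance $d(u)$ apart are in contact, $\mathcal E$ has norm at most $Ct^{-1/4}|d(u)/\sqrt t|_*^{-9}$. Their velocities differ, so the time integral of this norm is $O(t^{1/4})$. Altogether,
$$
\int_0^t\|(i\partial_u-H)\,\mathcal S\,\Xi_u\|\,du=O(w^{-1/2})+O(t^{1/4}/w)=O(t^{-1/12}).
$$

At $u=0$ and $u=t$, the groups are macroscopically separated. The product of the $J$ factors can then be replaced by a constant of modulus one, with error $o(1)$. Between these times, the constant acquires one factor $S$ for each pair of particles whose lines cross. Let $\omega'$ be the product of these factors for crossings among the $N$ packets, and let $Z_t^0$ be the free evolution of $Z$. Duhamel's formula gives
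$$
e^{-iHt}\hat A^\dagger(I_0\,\mathcal U_1^*f)Z=\omega^n\omega'\,\hat A^\dagger(I_{2t}f)Z_t^0+o(1).
$$
The same argument without the front group gives $e^{-iHt}Z=\omega'Z_t^0+o(1)$. These two relations prove the lemma. ∎

## VII. Proof of Theorem 2

We first prove that, for $f,f'\in\mathfrak h_n$,
$$
\nu^{-n}\big\langle\hat A^\dagger(I_{2t}f)\,\hat A(\mathsf rI_{2t}f')\big\rangle_t\to e^{-\tau\Gamma_n}\,\epsilon_n2^{-n}\,\langle Gf',B^{\otimes n}Gf\rangle. \tag{S-10}
$$
Put $\Phi_+=I_{2t}f$ and $\Phi_-=\mathsf rI_{2t}f'$. On $\mathcal H_N$, define $X_\pm=P_{N+n}e^{iHt}\hat A^\dagger(\Phi_\pm)e^{-iHt}$. The left side of Eq. (S-10) equals
$$
\sum_{N=0}^{\Lambda-n}\nu^N(1-\nu)^{\Lambda-N-n}\,{\rm tr}_{\mathcal H_N}[X_-^*X_+]. \tag{S-11}
$$

**Uniform summability.** Let $E_*=\exp(\sum_j|m_j|/t)$. Equation (S-5), now with $|d_m|\le1/t$, gives $\|E_*e^{\pm iHt}E_*^{-1}\|\le e^{3N}$ on $\mathcal H_N$. We also have
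$$
\|E_*\hat A(\Phi)E_*^{-1}\|\le\binom{N+n}{n}^{1/2}\|\Phi\|,\qquad\|E_*P_{N+n}\|\le e^{K(N+n)}.
$$
It follows that
$$
\|X_\pm E_*\|\le C^{N+1}\|\Phi_\pm\|. \tag{S-12}
$$
For $z=2C^2\nu=O(1/t)$,
$$
\sum_Nz^N\,{\rm tr}_{\mathcal H_N}E_*^{-2}\le\prod_m\big(1-ze^{-2|m|/t}\big)^{-1}=O(1).
$$
The $N$th term of Eq. (S-11) is therefore $O(2^{-N}\|\Phi_+\|\|\Phi_-\|)$, for arbitrary $\Phi_\pm$. We may pass to the limit term by term.

**Limit at fixed $N$.** The packets resolve the identity:
$$
t\int d\zeta\int_{-\pi}^{\pi}\frac{dk}{2\pi}\,|g_{\zeta,k}\rangle\langle g_{\zeta,k}|=1.
$$
Hence
$$
{\rm tr}\,[X_-^*X_+]=\frac{t^N}{N!}\int\prod_{j=1}^N\frac{d\zeta_j\,dk_j}{2\pi}\,\langle X_-Z,X_+Z\rangle.
$$
By Eq. (S-12), the integrand is bounded by $C_N\prod_j|\zeta_j|_*^{-2}$.

Apply Lemma 4 to $X_+Z$, and apply its mirror image to $X_-Z$. Let $\tilde\omega$ be $\omega$ evaluated at the data $(-\zeta_j,-k_j)$. In the resulting overlap at time zero, exchanges between groups vanish in the limit, because the groups are separated. The projection $P_{N+n}$ contributes $\frac12 1_{|\zeta_j|<K}$ for each packet. The front group is handled by Eqs. (S-1) and (S-3). For almost all data, we obtain
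$$
\langle X_-Z,X_+Z\rangle\to\epsilon_n2^{-n}\langle Gf',B^{\otimes n}Gf\rangle\;\tilde\omega^n\bar\omega^{\,n}\prod_j\tfrac12 1_{|\zeta_j|<K}.
$$
The integral now factorizes over the packets. Since $K\ge4$, each factor is
$$
K+\frac12\int\frac{dk}{2\pi}\,[2-v(k)]\,\big(e^{in\theta(k)}+e^{-in\theta(k)}-2\big)=K-\Gamma_n.
$$
Since $(1-\nu)^\Lambda\to e^{-K\tau}$, summing over $N$ gives the factor $e^{-K\tau}e^{\tau(K-\Gamma_n)}$. This proves Eq. (S-10).

**The operator $\hat F_D$.** Let $u_j(m)=b^{-1/2}i^m1_{\mathcal I_j}(m)$, and let $\Phi_a$ run over the normalized $n$-particle occupation states of these $D^2$ modes. For large $t$, the modes and their mirror images have disjoint supports. Thus
$$
\hat F_D^n=n!\sum_a\hat A^\dagger(\Phi_a)\,\hat A(\mathsf r\Phi_a).
$$
Each $\Phi_a$ equals $I_{2t}f_a+o(1)$, where $f_a$ is the corresponding state built from the indicators of the intervals $[s+(j-1)/D,\,s+j/D)$. Let $\pi_D$ project onto the span of these indicators. Equation (S-10) and the uniform bound on Eq. (S-11) give
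$$
\nu^{-n}\langle\hat F_D^n\rangle_t\to n!\,e^{-\tau\Gamma_n}\epsilon_n2^{-n}\,{\rm tr}_{\mathfrak h_n}\big[\pi_D^{\otimes n}\,GB^{\otimes n}G\big].
$$
On $L^2(s,\infty)$, the operator $B$ is trace class and $\pi_D\to1$ strongly. This proves Eq. (9).

For fermions, $\hat F_D^n=0$ when $n>D^2$, so the limit $t\to\infty$ of the generating function is a finite sum. The last trace is bounded by $\|B\|_1^n/n!$, with the trace norm taken on $L^2(s,\infty)$. We may therefore also take $D\to\infty$ term by term. Since $\mathbb E\,e^{in\Theta}=e^{-\tau\Gamma_n}$, Eq. (10) follows.

Finally, consider fermions with $L=\infty$ and $\tau>0$. For large $t$, the operator $\hat F_D^n$ is even, uniformly bounded and supported in $[-3t,3t]$. By the fermionic Lieb–Robinson bound [18], its evolution to time $t$ lies within $O(e^{-t})$ of an observable supported in $[-Kt,Kt]$, once $K$ is large. This error is $o(\nu^n)$, so the limits agree with those for $L=\lfloor Kt\rfloor$. ∎
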